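\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\Ex{\mathbf E}
\def\Pb{\mathbf P}
\def\1{\mathbf 1}
\def\X{\mathbf X}
\def\x{\mathbf x}
\def\dd{\,\mathrm d}

\begin{document}

\title{\bf Asymptotic Expansions for Bayesian Estimators of Threshold Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the accuracy of the compound Poisson approximation for Bayesian estimators of the threshold in a TAR model. The distribution function and all moments of the normalized error are shown to have complete asymptotic expansions in integer powers of $1/n$. The model may have any order, smooth non-Gaussian noise, and unknown coefficients and scales. The rate $1/n$ in the limit theorem cannot be improved. Moreover, credible bounds have coverage error $O(1/n)$, and the posterior mean is minimax to the second order for every smooth positive prior.
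\end{abstract}

\section{Introduction}

Threshold autoregression is one of the basic models of nonlinear time series, see Tong \cite{To}. Its likelihood is a step function of the threshold, so the usual asymptotic theory does not apply. K.~S.~Chan \cite{Ch} showed that the least squares estimator converges at rate $n$ to a minimizer of a compound Poisson process.

The Bayesian estimator was treated by N.~H.~Chan and Kutoyants \cite{CK}, using the method of Ibragimov and Khasminskii \cite{IK}. For a Gaussian model of order one with known coefficients, their main theorem gives the limit distribution and the convergence of moments. Nonlinear and non-Gaussian models, higher orders and correlated noise were considered in \cite{CK2,ChK,ChK2}. For threshold regression with independent data and nuisance parameters, see Yu \cite{Yu,Yu2} and Gr{\o}nneberg, Hermansen and Hjort \cite{GHH}. All these results are of the first order.

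Much less is known about the error of the approximation. Chigansky and Klebaner \cite{ChKl} obtained the bound $n^{-1/2}\ln n$ in L\'evy distance for sums of the type of the log-likelihood ratio at a single point. For independent observations with a discontinuous density, rates for the maximum likelihood estimator were studied by Mosyagin \cite{Mo} and Borisov and Mironov \cite{BM}, and coverage of credible bounds by Ghosal \cite{Gh}. In smooth models, Bayesian estimators have expansions in powers of $n^{-1/2}$, see Gusev \cite{Gu}. We know of no rate or expansion for the distribution of the Bayesian threshold estimator, even in the model of \cite{CK}.

Our first purpose is to replace the limit theorem of \cite{CK} by an expansion to every order, with a remainder that decays exponentially in the argument. At the same time we remove the restrictions to order one, Gaussian noise and known coefficients. Although the coefficients can only be estimated at rate $\sqrt n$, no fractional power of $n$ appears. In return, the prior and the densities must be smooth.

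Our second purpose is to draw conclusions for inference. We bound the coverage error of credible intervals, refine the minimax bound stated in \cite{CK} by one order, and compute the bias.

Section 2 states and proves the expansion. Section 3 deals with coverage and risk. The conditions are verified for the usual two-sided and one-sided models in Section 4, and Section 5 closes with some remarks.

\section{Main result}

Fix an order $q\ge1$ and a delay $0\le d<q$. Let $s(x)=x$ or $s(x)=|x|$, and put
$$
\X_j=(X_j,\ldots,X_{j-q+1}),\qquad W_j=(X_{j+1},\X_j),\qquad S_j=s(X_{j-d}).
$$
Suppose that the conditional density of $X_{j+1}$ given the past is
\begin{equation}\label{model}
k_\gamma(W_j)=k_1(\eta,W_j)\1_{\{S_j<\vartheta\}}+k_2(\eta,W_j)\1_{\{S_j\ge\vartheta\}},\qquad 0\le j<n.
\end{equation}
The unknown parameter is $\gamma=(\vartheta,\eta)\in\Gamma=[\alpha,\beta]\times H$. Here $H\subset\mathbb R^\nu$ is compact and convex with nonempty interior, and $\alpha>0$ if $s(x)=|x|$. We allow $\nu=0$, which means that only the threshold is unknown. The model of \cite{CK} is
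\begin{equation}\label{ck}
X_{j+1}=\rho_1X_j\1_{\{|X_j|<\vartheta\}}+\rho_2X_j\1_{\{|X_j|\ge\vartheta\}}+\varepsilon_{j+1},\qquad \varepsilon_j\sim{\cal N}(0,\sigma^2),
\end{equation}
with $\nu=0$. We may also take $\eta=(\rho_1,\rho_2,\sigma)$. The following conditions are assumed.

\begin{itemize}
\item[(A1)] The prior density $p$ on $\Gamma$, the functions $k_1,k_2$ and the density $f_0$ of $\X_0$ are positive and $C^\infty$, and $f_0$ is free of $\gamma$. The $k_i$ are bounded, and so is the conditional density of each of $X_{1-q},\ldots,X_0$ given the preceding ones. Let $M_m(w)$ be one plus the largest modulus, over $i$ and $\eta$, of the derivatives of $\ln k_i(\eta,w)$ in $(\eta,w)$ of orders $1,\ldots,m$. Define $M_m^0$ from $\ln f_0$ in the same way. For each $m$ there is $a>0$ such that
$$
\sup_{\gamma,j}\Ex_\gamma\exp\{M_m(W_j)^a\}+\Ex\exp\{M_m^0(\X_0)^a\}<\infty .
$$
\item[(A2)] There are $r_0<1$, $b_0$ and a continuous $V\ge1$, with $V(\x)\to\infty$ as $|\x|\to\infty$ and $\Ex V(\X_0)<\infty$, such that $\Ex_\gamma(V(\X_{j+1})\mid\X_j)\le r_0V(\X_j)+b_0$ for all $\gamma$.
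\item[(A3)] Put $D_{\gamma,\gamma'}(\x)=1-\int\sqrt{k_\gamma k_{\gamma'}}\,(y,\x)\dd y$. For some cube $\mathcal C$ and $c>0$,
$$
\int_{\mathcal C}D_{\gamma,\gamma'}(\x)\dd\x\ge c\,\varrho(\gamma,\gamma'),\qquad \varrho(\gamma,\gamma')=|\vartheta-\vartheta'|+|\eta-\eta'|^2 .
$$
\end{itemize}

The likelihood is $L(\gamma,X^n)=f_0(\X_0)\prod_{j<n}k_\gamma(W_j)$, and the posterior $\Pi_n$ has density proportional to $pL$. We study the posterior mean
$$
\tilde\vartheta_n=\frac{\int_\Gamma\vartheta'\,p(\gamma')L(\gamma',X^n)\dd\gamma'}{\int_\Gamma p(\gamma')L(\gamma',X^n)\dd\gamma'}
$$
and the posterior $\kappa$-quantile $\tilde\vartheta_{n,\kappa}$ of the threshold, for fixed $0<\kappa<1$.

Below, $c$ and $C$ denote positive constants that may change from line to line. We use Harris' theorem in the form given in \cite{HM}. If a Markov kernel satisfies the inequality in (A2), and dominates a fixed nonzero measure on $\{V\le v\}$ for some $v>2b_0/(1-r_0)$, then it is $V$-geometrically ergodic, with constants depending only on these data. The $q$-step density $k^{(q)}_\gamma$ of $(\X_j)$ is bounded below on compact sets, uniformly in $\gamma$. Hence there is an invariant law $\pi_\gamma$, and
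\begin{equation}\label{mix}
\|\Pb_\gamma(\X_t\in\cdot\mid\X_0=\x)-\pi_\gamma\|_{TV}\le CV(\x)e^{-ct},\qquad \sup_j\Ex_\gamma V(\X_j)\le C.
\end{equation}
Its density $f(\gamma,\x)=\int k_\gamma^{(q)}(\x',\x)\pi_\gamma(\mathrm d\x')$ is bounded below on compact sets. By truncation and \eqref{mix}, the bounds on $M_m$ in (A1) also hold for the stationary chain. Since all conditional densities are bounded, for a Borel set $B$, distinct $j_1,\ldots,j_k$ and $t>0$,
\begin{equation}\label{rare}
\Pb_\gamma(S_{j_1},\ldots,S_{j_k}\in B)\le(C|B|)^k,\qquad \Ex_\gamma e^{t\,\#\{j<n:\,S_j\in B\}}\le e^{C_tn|B|}.
\end{equation}

We now define the limit. Let $\lambda_\gamma$ have density $f(\gamma,\cdot)$ with respect to Lebesgue measure on $\{\x:s(x_{-d})=\vartheta\}$ (counting measure if $q=1$). Let $(u_l,w_l)$ be the points of a Poisson process with intensity
$$
\mu_\gamma=\mathrm du\;\lambda_\gamma(\mathrm d\x)\,k_i(\eta,y,\x)\dd y,\qquad i=1\text{ for }u<0,\quad i=2\text{ for }u\ge0 .
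$$
With $\ell=\ln(k_1/k_2)$ and $I(u,v)=\1_{\{v<u\}}-\1_{\{v<0\}}$, put
$$
Z(u)=\exp\Big\{\sum_lI(u,u_l)\,\ell(\eta,w_l)\Big\}.
$$
For \eqref{ck} this is the process of \cite{CK}. Letting $\vartheta'\to\vartheta$ in (A3) with $\eta'=\eta$ shows that the regimes differ on a set of positive $\lambda_\gamma$-measure. Thus $Z^{1/2}(u)e^{c|u|}$ is a positive martingale on each half-line for some $c>0$, and $Z$ decays exponentially almost surely. Let $\tilde u$ be the mean and $\tilde u_\kappa$ the $\kappa$-quantile of the random density $Z/\int Z$.

\begin{theorem}\label{T1}
Assume {\rm (A1)--(A3)}. Let $T_n=n(\tilde\vartheta_n-\vartheta)$ and $T=\tilde u$, or let $T_n=n(\tilde\vartheta_{n,\kappa}-\vartheta)$ and $T=\tilde u_\kappa$. There are functions $F_1,F_2,\ldots$ with the following property. For every $m\ge0$ and every compact set $\mathbb K$ in the interior of $\Gamma$, there are $c,C>0$ such that
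\begin{equation}\label{main}
\Big|\Pb_\gamma(T_n\le x)-\Pb_\gamma(T\le x)-\sum_{k=1}^m\frac{F_k(\gamma,x)}{n^k}\Big|\le\frac{Ce^{-c|x|}}{n^{m+1}}
\end{equation}
and $|F_k(\gamma,x)|\le Ce^{-c|x|}$, $1\le k\le m$, for all $n\ge1$, $x\in\mathbb R$ and $\gamma\in\mathbb K$. For any $r>0$, uniformly on $\mathbb K$,
\begin{equation}\label{mom}
\Ex_\gamma|T_n|^r=\Ex_\gamma|T|^r-\sum_{k=1}^m\frac1{n^k}\int F_k(\gamma,x)\dd|x|^r+O(n^{-m-1}).
\end{equation}
The same holds with $|x|^r$ replaced by $x$, or by $e^{c'|x|}$ with $c'<c$.
\end{theorem}

\noindent{\bf Proof.} Integration by parts gives \eqref{mom} from \eqref{main}, so only \eqref{main} is at issue. Let $\gamma$ be the true value, and put
$$
h=\frac1n,\qquad u=n(\vartheta'-\vartheta),\qquad U_j=n(S_j-\vartheta),\qquad Z_n(\gamma')=\frac{L(\gamma',X^n)}{L(\gamma,X^n)}.
$$
Then
\begin{equation}\label{split}
\ln Z_n(\vartheta+hu,\eta')=\ln Z_n(\vartheta,\eta')+\sum_{j<n}I(u,U_j)\,\ell(\eta',W_j).
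\end{equation}
Take $(\iota,y_0)=(1,1/2)$ for the mean and $(\iota,y_0)=(0,1-\kappa)$ for the quantile. Let $\Pi_n^x$ be the probability measure proportional to $|u-x|^\iota\,\Pi_n$, and put $Y=\Pi_n^x\{u>x\}$. Then
$$
\{T_n\le x\}=\{Y\le y_0\},\qquad \{T_n<x\}=\{Y<y_0\}.
$$

We write $O^*(a_n)$ for a quantity whose $L^k$ norm is at most $C_ka_n(\ln n)^{C_k}$ for every $k$. By (A1) and \eqref{rare}, both
$$
\bar M_m=M_m^0(\X_0)+\max_{j<n}M_m(W_j)\qquad\text{and}\qquad\#\{j<n:|U_j|\le\ln^2n\}
$$
are $O^*(1)$. The argument has four parts:
\begin{enumerate}
\item we localize the posterior (Lemma \ref{L1});
\item we approximate $\Pb_\gamma(T_n\le x)$ on each block $N\le n\le4N$ by a Laurent polynomial in $1/n$ of bounded degree (Lemmas \ref{L2}--\ref{L4});
\item we join these polynomials into one expansion (Lemma \ref{L5});
\item we identify the leading term (Lemma \ref{L6}) and insert the factor $e^{-c|x|}$.
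\end{enumerate}
The third part needs no bound on the coefficients of the polynomials. This is why very rough estimates are enough in the second.

\begin{lemma}\label{L1}
There is $K_0$ such that for $\gamma,\gamma'\in\Gamma$, $n\ge2$, $|x|\le n$ and $y\ge K_0\ln n$,
\begin{gather}
\Ex_\gamma Z_n^{1/4}(\gamma')\le Ce^{-cn\varrho(\gamma,\gamma')},\label{hel}\\
\Ex_\gamma\Pi_n^x\{n\varrho(\gamma,\cdot)\ge y\}\le Ce^{-cy},\qquad \Pb_\gamma(|T_n|\ge y)\le Ce^{-cy}.\label{tail}
\end{gather}
\end{lemma}

\noindent{\bf Proof.} Put $D_j=D_{\gamma,\gamma'}(\X_j)$ and $\varrho=\varrho(\gamma,\gamma')$. As in \cite{ChK}, successive conditioning gives $\Ex_\gamma Z_n^{1/2}e^{\sum D_j}\le1$. Hence $\Ex_\gamma Z_n^{1/4}\le(\Ex_\gamma e^{-\sum D_j})^{1/2}$.

Let $e_j$ indicate that $V(\X_j)\le v$, and let $\Sigma=\sum_{j<n-q}e_j$. For large $v$ there are $r_1<1<b_1$ with $\Ex_\gamma(V(\X_{j+1})\mid\X_j)\le r_1b_1^{e_j}V(\X_j)$. Therefore $\Ex_\gamma b_1^{-\Sigma}\le Cr_1^n$, and $\Pb_\gamma(\Sigma\le cn)\le Ce^{-cn}$. By (A3) and the lower bound on $k^{(q)}_\gamma$,
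$$
\Ex_\gamma(e^{-D_{j+q}}\mid\X_j)\le1-\tfrac12\Ex_\gamma(D_{j+q}\mid\X_j)\le e^{-c\varrho e_j}.
$$
Iterate this along each residue class modulo $q$ and apply H\"older's inequality. The result is $\Ex_\gamma\exp\{(c\varrho\Sigma-\sum D_j)/q\}\le1$. Thus $\Ex_\gamma e^{-\sum D_j}\le Ce^{-cn}+e^{-cn\varrho}$. As $\varrho$ is bounded, \eqref{hel} follows. Let $c_1$ be the constant in its exponent.

Put $\delta=e^{-\epsilon y}$ with $\epsilon=c_1/(8\nu+16)$. Outside an event of probability $Cn^2\delta$, we have $\sum M_1(W_j)\le1/\delta$, and the $S_j$ are more than $\delta$ away from each other and from $\alpha,\beta,\vartheta$. Take a $\delta/4$-net of $\Gamma$ with at most $C\delta^{-\nu-1}$ points. Every $\gamma'$ then has a net point $\gamma''$ within $C\delta$ that assigns all observations to the same regimes, and so $Z_n(\gamma')\le CZ_n(\gamma'')$. For large $K_0$, the inequality $n\varrho(\gamma,\gamma')\ge y$ implies $n\varrho(\gamma,\gamma'')\ge y/2$. By \eqref{hel} and a union bound,
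$$
\sup\{Z_n(\gamma'):n\varrho(\gamma,\gamma')\ge y\}\le Ce^{-c_1y}
$$
outside a further event of probability $C\delta^{-\nu-1}e^{-c_1y/4}$. Also $Z_n\ge c$ within distance $\delta$ of $\gamma$, so $\int|u-x|^\iota pZ_n\dd\gamma'\ge c\delta^{\nu+2}$. The mass in \eqref{tail} is therefore at most $Cn\delta^{-\nu-2}e^{-c_1y}$. This proves the first bound for large $K_0$.

The second bound follows from the first with $\iota=0$ and Markov's inequality, after enlarging $K_0$. Indeed, for the mean $|T_n|\le y/2+Cn\Pi_n\{|u|\ge y/2\}$. For the quantile, $|T_n|\ge y$ implies $\Pi_n\{|u|\ge y\}\ge\min(\kappa,1-\kappa)$. \hfill$\Box$

\medskip
Fix $M>0$. Let $N$ be large, $N\le n\le4N$ and $\Lambda=K\ln N$. By Lemma \ref{L1} we can choose $K=K(M)$ such that, for $|x|\le\Lambda$, outside an event of probability $O(N^{-2M})$,
\begin{equation}\label{loc}
|T_n|<\Lambda,\qquad \Pi_n^x\{n\varrho(\gamma,\cdot)\ge\Lambda\}\le N^{-M-1}.
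\end{equation}
The next three lemmas hold uniformly in $n\in[N,4N]$, $\gamma\in\mathbb K$ and $|x|\le\Lambda$. The first replaces the indicator of $\{Y\le y_0\}$ by a smooth function. It uses integration by parts in the positions of the jumps, an idea from the stochastic calculus of variations for jump processes \cite{Bi,CP}.

\begin{lemma}\label{L2}
There is a function $g$, depending only on $N,M,y_0$, such that $\|g^{(i)}\|_\infty\le C_iN^{i/4}$ for $i\ge0$, and both $\Pb_\gamma(T_n\le x)$ and $\Pb_\gamma(T_n<x)$ equal $\Ex_\gamma g(Y)+O(N^{-M})$.
\end{lemma}

\noindent{\bf Proof.} Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\phi_t$ be the flow of the vector field
$$
\xi(u)=(u-x)_+\chi(u/\Lambda)\ \text{ if }x\ge0,\qquad \xi(u)=(x-u)_+\chi(-u/\Lambda)\ \text{ if }x<0 .
$$
Let it act on the sample by replacing each $U_j$ with $\phi_t(U_j)$, keeping the sign of $X_{j-d}$ when $s=|\cdot|$. The flow is increasing and fixes $0$, so no regime changes. Write $\partial$ for differentiation along the flow at $t=0$.

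Only $O^*(1)$ observations move. Their $t$-derivatives of all orders are $O^*(h)$, and each enters a bounded number of factors of $L$. Hence
$$
B=\sum_{j<n}\xi'(U_j)+\partial\ln L(\gamma,X^n)
$$
and all $\partial^iB$ are $O^*(1)$. If $F$ is smooth along the flow and $F,\partial F,FB$ are integrable, then
\begin{equation}\label{ibp}
\Ex_\gamma\,\partial F=-\Ex_\gamma FB .
\end{equation}
To see this, change variables by the flow in the integral of $FL$. The $t$-derivative of the new integrand, Jacobian included, is the transform of $(\partial F+FB)L$. Its $L^1$ norm does not depend on $t$, so Fubini's theorem gives \eqref{ibp}.

In the integrals that define $Y$ for the moved sample, substitute $\phi_t(u)$ for $u$. The half-line $\{u>x\}$ and the indicators $\1_{\{U_j<u\}}$ are then free of $t$. The logarithm of the integrand becomes
$$
\iota\ln|\phi_t(u)-x|+\ln\phi_t'(u)+\ln(pL).
$$
The $t$-derivatives of the last term are $O^*(h)$, uniformly in $(u,\eta')$. Those of the first two terms are bounded. For $|u|\le\Lambda$, the first derivative of their sum at $t=0$ is $(1+\iota)\1_{\{u>x\}}$ plus a constant. Now $\partial Y$ is the covariance under $\Pi_n^x$ of $\1_{\{u>x\}}$ with the derivative of the logarithm, and higher derivatives of $Y$ are polynomials in similar moments. Therefore
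\begin{equation}\label{dY}
\partial^iY=O^*(1),\qquad \partial Y=(1+\iota)Y(1-Y)+O(\Pi_n^x\{|u|>\Lambda\})+O^*(h).
\end{equation}

Put $c_0=y_0(1-y_0)$ and $\zeta=\psi(\partial Y)$, where $\psi$ is smooth and increases from $0$ to $1$ on $[c_0/4,c_0/2]$. If $F$ vanishes on $\{\partial Y<c_0/4\}$, then \eqref{ibp} gives
$$
\mathrm iz\,\Ex_\gamma e^{\mathrm izY}F=-\Ex_\gamma e^{\mathrm izY}\Big[\partial\Big(\frac F{\partial Y}\Big)+\frac{FB}{\partial Y}\Big].
$$
Iterating from $F=\zeta$, we get $\sup_z|z|^i|\Ex_\gamma\zeta e^{\mathrm izY}|=O^*(1)$ for every $i$. So the measure $\Ex_\gamma(\zeta;Y\in\cdot)$ has a smooth density, and each of its derivatives is uniformly $O^*(1)$.

Let $g$ be the convolution of $\1_{(-\infty,y_0]}$ with a kernel of bandwidth $N^{-1/4}$. Take the kernel smooth, supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,\lceil4M\rceil$. Taylor's formula gives $\Ex_\gamma\zeta\,(g(Y)-\1_{\{Y\le y_0\}})=O(N^{-M})$. The difference in parentheses is bounded and vanishes unless $|Y-y_0|\le N^{-1/4}$. On that set $\zeta=1$ outside an event of probability $O(N^{-M})$, by \eqref{loc} and \eqref{dY}. The event $\{Y<y_0\}$ is treated identically. \hfill$\Box$

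\medskip
Put $J=\{j<n:|U_j|\le\Lambda\}$, and $\Xi_A=\{(U_j,W_j):j\in A\}$ for a set of times $A$. For multi-indices $|a|\ge1$ put
$$
\varphi_a=\partial_\eta^a\ln k_\gamma,\qquad \bar\varphi_a=h\sum_{j<n}\varphi_a(W_j).
$$
Consider measurable functions $\Psi(h,\omega)$ of $h\in[1/(4N),1/N]$ and of a finite set $\omega=\{(u_l,w_l)\}\subset[-\Lambda,\Lambda]\times\mathbb R^{q+1}$. They may depend on $N,\gamma,x$. Call $\Psi$ {\it admissible} if it is $C^\infty$ in $(h,w_1,w_2,\ldots)$ and its partial derivatives of order $i\ge0$ in these variables are bounded by
$$
C_iN^{C_*+i/4}\Big(\Lambda+\sum_lM_{m_i}(w_l)\Big)^{m_i}.
$$
The constants $C_i,m_i,C_*$ must be free of $N,\gamma,x,\omega$, and $C_*$ must be free of $i$. No smoothness in the $u_l$ is required.

\begin{lemma}\label{L3}
Up to $O(N^{-M})$, $\Ex_\gamma g(Y)$ is the sum of a bounded number of terms
$$
h^i\,\Ex_\gamma\big[\Psi(h,\Xi_J)\,\bar\varphi_{a_1}\cdots\bar\varphi_{a_b}\big].
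$$
Here $\Psi$ is admissible, the integers $i\in\mathbb Z$, $b\ge0$ and $|a_l|$ are bounded, and none of these depends on $n\in[N,4N]$.
\end{lemma}

\noindent{\bf Proof.} We apply Laplace's method in $\eta'$. Fix an integer $r\ge8M+8$, and put $\epsilon=1/(8r+16)$ and $\tau=\sqrt h$. Let $\varphi_a^\circ$ be the stationary mean of $\varphi_a(W_0)$, and let $\Delta_a=(\bar\varphi_a-\varphi_a^\circ)/\tau$ for $1\le|a|\le r$.

For centered, geometrically strongly mixing variables with uniformly bounded moments of all orders, Rosenthal's inequality \cite[Section 1.4]{Do} bounds the $2k$-th moment of a sum of $n$ terms by $C_kn^k$. By \eqref{mix} and (A1) it applies here, and $|\Ex_\gamma\varphi_a(W_j)-\varphi_a^\circ|\le Ce^{-cj}$. So all moments of $\Delta=(\Delta_a)$ are bounded. By $\ln y\le2(\sqrt y-1)$ and (A3), the stationary mean of $\ln(k_{(\vartheta,\eta')}/k_\gamma)$ is at most $-c|\eta'-\eta|^2$. Hence $\varphi_a^\circ=0$ for $|a|=1$, and the means with $|a|=2$ form a matrix $-\mathcal I$ with $\mathcal I\ge c\,\mathrm{Id}$.

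Substitute $\eta'=\eta+\tau\bar z$, where $\bar z=z+\mathcal I^{-1}(\Delta_a)_{|a|=1}$, and define
\begin{align*}
Q_t(u,z)={}&-\tfrac12z^\top\mathcal Iz+\sum_{3\le|a|\le r}t^{|a|-2}\varphi_a^\circ\frac{\bar z^a}{a!}+\sum_{2\le|a|\le r}t^{|a|-1}\Delta_a\frac{\bar z^a}{a!}\\
&+\ln p(\vartheta+hu,\eta+t\bar z)+\sum_{j\in J}I(u,U_j)\,\ell(\eta+t\bar z,W_j).
\end{align*}
Let $\mathcal Y(t)$ be the mass of $\{u>x\}$ under the probability density proportional to $|u-x|^\iota e^{Q_t}$ on the box $|u|\le\Lambda$, $|z|\le N^\epsilon$.

Let $\Omega$ be the event that \eqref{loc} holds and $|\Delta|+|J|+\bar M_{r+1}\le N^{\epsilon/2}$. Then $\Pb_\gamma(\Omega^c)=O(N^{-2M})$. On $\Omega$ the box lies in $\Gamma$ and contains $\{n\varrho<\Lambda\}$. By \eqref{split} and Taylor's formula, $\ln(pZ_n)$ differs on the box from $Q_\tau$ by a term free of $(u,z)$ and an error $O(n|\tau\bar z|^{r+1}\bar M_{r+1})=O(N^{-M-1})$. Thus $g(Y)=g(\mathcal Y(\tau))+O(N^{-M})$ on $\Omega$.

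On $\Omega$, for $0\le t\le\tau$, the $t$-derivatives of $Q_t$ of orders $1,\ldots,r+1$ are $O(N^{(r+2)\epsilon})=O(N^{1/8})$. The Taylor polynomial of $g(\mathcal Y(t))$ of degree $r$ at $0$ therefore has error
$$
O\big((\tau N^{3/8})^{r+1}\big)=O(N^{-M})
$$
at $t=\tau$. At $t=0$ the variable $z$ is a truncated Gaussian, so the $i$-th term of this polynomial is $O^*(N^{-i/4})$, and the term $i=0$ is bounded. By the Cauchy--Schwarz inequality, $\Omega^c$ contributes $O(N^{-M})$ to its expectation.

The function $Q_0$ does not involve $\Delta$, and the derivatives of $Q_t$ at $0$ are polynomials in $\Delta$. So the Taylor polynomial is a sum of terms $\tau^i\Delta^e\Psi_{i,e}(h,\Xi_J)$, with multi-indices $e$. Each $\Psi_{i,e}$ is a polynomial in the $g^{(l)}(\mathcal Y(0))$ and in joint moments, at $t=0$, of $\1_{\{u>x\}}$, $z$ and the $\eta$-derivatives of $\ln p+\sum I\ell$. Differentiating such a moment in $h$ or $w_l$ yields the moment of a derivative and a covariance with a derivative of $Q_0$. Differentiating $g^{(l)}$ costs a factor $N^{1/4}$. Hence $\Psi_{i,e}$ is admissible.

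Finally, $Q_t$ and the box are unchanged when $(t,\Delta,z)$ is replaced by $(-t,-\Delta,-z)$. Only terms with $i+|e|$ even remain, and for these
$$
\tau^i\Delta^e=h^{(i-|e|)/2}(\bar\varphi-\varphi^\circ)^e
$$
contains an integer power of $h$. Expanding the last factor completes the proof. \hfill$\Box$

\medskip
The next proof starts from the inclusion--exclusion formula that underlies factorial moment expansions of point processes \cite{Bl}.

\begin{lemma}\label{L4}
Let $\Psi$ be admissible, and fix $a_1,\ldots,a_b$ and $M'>0$. There is a polynomial $P_N$, of degree bounded independently of $N$, such that for $N\le n\le4N$
$$
\Ex_\gamma\big[\Psi(h,\Xi_J)\,\bar\varphi_{a_1}\cdots\bar\varphi_{a_b}\big]=P_N(1/n)+O(N^{-M'}).
$$
\end{lemma}

\noindent{\bf Proof.} Call an error negligible if it is smaller than every power of $1/N$. Put $\Psi^A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\Psi(h,\Xi_{A'})$. Then $\Psi(h,\Xi_J)=\sum_{A\subset J}\Psi^A$, and the expectation equals
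\begin{equation}\label{ie}
h^b\sum_A\sum_{j_1,\ldots,j_b}\Ex_\gamma\Big[\1_{\{A\subset J\}}\Psi^A\prod_{l=1}^b\varphi_{a_l}(W_{j_l})\Big].
\end{equation}
The terms with $|A|>\ln^2N$ contribute at most $N^{C_*}\Ex_\gamma[3^{|J|}\1_{\{|J|>\ln^2N\}}O^*(1)]$. This is negligible by \eqref{rare} and H\"older's inequality. We discard them, which leaves $\exp\{O(\ln^3N)\}$ terms.

{\it Reduction to independent pieces.} In a given term, mark the times $0,j_1,\ldots,j_b$ and those of $A$. Cut the marked times into clusters at the gaps longer than $G=\lfloor\ln^4N\rfloor$. If a cluster runs from $j>0$ to $j'$, attach to it the piece $(\X_{j-q},\ldots,\X_{j'+1})$ of the chain. The piece of the first cluster starts at $\X_0$.

Let $\Pb^*$ be the law under which the pieces are independent, the first keeps its distribution, and the others start from $\pi_\gamma$. Replacing the pieces one at a time, beginning with the last, we see from \eqref{mix} that their true joint law is within $Ce^{-cG}$ of $\Pb^*$ in total variation. Under both laws the integrand has $L^2$ norm $\exp\{O(\ln^2N)\}$. So passing to $\Pb^*$ in all terms of \eqref{ie} causes a negligible error.

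The expectation under $\Pb^*$ depends only on $h$ and on the {\it pattern} of the term, that is, on its ordered list of labelled clusters up to translation. Write it as $h^kE(h)$, where $k=|A|$. It is defined for all real $h\in[1/(4N),1/N]$ by putting $U_j=(S_j-\vartheta)/h$.

Suppose that the pattern has $l$ clusters besides the first, and let $t_0$ be the sum of the diameters of all clusters. Then $t_0+lG=O(\ln^6N)$, and the pattern occurs exactly $\binom{n-1-t_0-lG}{l}$ times. Put $e=k+b-l\ge0$. Up to a negligible error, \eqref{ie} is the value at $h=1/n$ of
\begin{equation}\label{sum}
\mathcal S(h)=\sum_{\rm patterns}\frac{h^e}{l!}\prod_{j=1}^{l}\big(1-h(t_0+lG+j)\big)\,E(h).
\end{equation}
The set of patterns does not depend on $n$. A pattern has at most $e$ gaps inside its clusters. Choosing their places, their lengths and the labels, we find at most $O^*(1)\,4^kG^e$ patterns with given $k$ and $l$.

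{\it Smoothness in $h$.} We claim that for every $i$
\begin{equation}\label{Eder}
|E^{(i)}(h)|\le O^*(N^{C_*+i/4})\,(C_0\Lambda)^k,
\end{equation}
where $C_0\ge1$ does not depend on $i$. In the integral for $h^kE(h)$, substitute $X_{j-d}=\vartheta+hu_j$ for $j\in A$. If $s=|\cdot|$, substitute $\pm(\vartheta+hu_j)$ and sum over the signs. The Jacobian is $h^k$, and the $u_j$ range over the fixed interval $[-\Lambda,\Lambda]$.

None of these coordinates belongs to a state drawn from $\pi_\gamma$. The regime at a time $j\in A$ is given by the sign of $u_j$. At any other time it is given by a coordinate that does not move with $h$. So the integrand, densities included, is $C^\infty$ in $h$.

At most $\ln^2N$ coordinates move, each with speed at most $\Lambda$. The $i$-th derivative of the integrand is thus bounded by the product of the densities times $2^kO^*(N^{C_*+i/4})\mathcal M^{m}$. Here $m$ depends on $i$, and $\mathcal M$ is the largest value of $M_m$ or $M_m^0$ on the pieces. Undoing the substitution, we are left with $h^{-k}\Ex^*[\1_{\{A\subset J\}}\mathcal M^m]$. By (A1), $\mathcal M$ is at most a power of $\ln N$ outside an event of probability $e^{-\ln^4N}$. The contribution of that event is negligible, because $h^{-k}=\exp\{O(\ln^3N)\}$. As in \eqref{rare}, $\Pb^*(A\subset J)\le(C\Lambda h)^k$ with $C$ free of $i$. This proves \eqref{Eder}. These bounds hold for the $L^1$ norms of all derivatives of the integrand, uniformly in $h$, which justifies differentiation under the integral by Fubini's theorem.

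Each factor of the product in \eqref{sum} lies in $(0,1]$, and the derivatives of the product are $O^*(1)$. The derivatives of $h^e$ of order at most $i$ are $O^*(N^{-(e-i)_+})$. Since $k\le l+e$,
\begin{align*}
|\mathcal S^{(i)}(h)|&\le O^*(N^{C_*+i/4})\sum_{l\ge0}\frac{(4C_0\Lambda)^l}{l!}\sum_{e\ge0}\frac{(4C_0\Lambda G)^e}{N^{(e-i)_+}}\\
&=O^*(N^{C_*+4C_0K+i/4}).
\end{align*}
Let $P_N$ be the Taylor polynomial of $\mathcal S$ of degree $i-1$ at $1/N$. Its error is $O^*(N^{C_*+4C_0K-3i/4})$. As $C_*,C_0,K$ do not depend on $i$, a large fixed $i$ gives the result. \hfill$\Box$

\medskip
The polynomials are joined by a dyadic argument of the kind used by Campanato \cite{Ca}.

\begin{lemma}\label{L5}
Let $|p_n|\le1$ and $M=m+1/2$, where $m\ge0$ is an integer. Suppose that for every power of two $N\ge N_0$ there are numbers $a_k(N)$, $|k|\le D$, such that
$$
\Big|p_n-\sum_{|k|\le D}a_k(N)n^{-k}\Big|\le CN^{-M},\qquad N\le n\le4N .
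$$
Then $p_n=\sum_{k=0}^ma_kn^{-k}+O(n^{-M})$. The $a_k$ and the implied constant are bounded in terms of $C,D,m,N_0$.
\end{lemma}

\noindent{\bf Proof.} We may assume that $N_0$ is a power of two and $N_0\ge D\ge m$. The Laurent polynomial $\sum_k(a_k(2N)-a_k(N))N^{-k}y^k$ is $O(N^{-M})$ at $y=N/n$ for $2N\le n\le4N$. These points include the $2N_0+1$ fixed points $N_0/j$, $2N_0\le j\le4N_0$. Inverting a Vandermonde matrix gives
$$
a_k(2N)-a_k(N)=O(N^{k-M}),
$$
and in the same way $a_k(N_0)=O(1)$. Now sum over powers of two. For $k\le m$ there is a bounded limit $a_k$ with $a_k(N)=a_k+O(N^{k-M})$. For $k>m$ we get $a_k(N)=O(N^{k-M})$. Hence $p_n=\sum_{k=-D}^ma_kn^{-k}+O(n^{-M})$. Since $p_n$ is bounded, $a_k=0$ for $k<0$. \hfill$\Box$

\medskip
The leading term is found by the method of \cite{IK}, as in \cite{CK,ChK}.

\begin{lemma}\label{L6}
$T_n\Longrightarrow T$ for every interior point $\gamma$.
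\end{lemma}

\noindent{\bf Proof.} Put $Z_n^\circ(u)=Z_n(\vartheta+hu,\eta)$ and
$$
\mathbb B=\{\gamma'\in\Gamma:|u|\le\ln^2n,\ |\eta'-\eta|\le n^{-1/2}\ln n\}.
$$
By Lemma \ref{L1}, the expected mass of $\Pi_n^x$ outside $\mathbb B$ is smaller than every power of $1/n$. By \eqref{split}, uniformly on $\mathbb B$ and in $\gamma\in\Gamma$,
\begin{equation}\label{prod}
p(\gamma')Z_n(\gamma')=p(\gamma)\,Z_n^\circ(u)\,Z_n(\vartheta,\eta')\exp\{O^*(n^{-1/2})\}.
\end{equation}
Apply Lemma \ref{L1} also to the model with $\eta$ known. For fixed $x$ we obtain
\begin{equation}\label{Y0}
Y=\frac{\int_{u>x}|u-x|^\iota Z_n^\circ(u)\dd u}{\int|u-x|^\iota Z_n^\circ(u)\dd u}+o_P(1).
\end{equation}

The joint characteristic function of finitely many values of $\ln Z_n^\circ$ has the form $\Ex_\gamma\prod_j(1+\psi(U_j,W_j))$. Here $\psi(u,w)$ is bounded, continuous in $w$, and zero for large $|u|$. Expand the product. By \eqref{rare}, the terms of order $k$ contribute at most $C^k/k!$. Those whose first time or one of whose spacings is below $\ln^2n$ contribute $o(1)$. By \eqref{mix}, the others factorize into stationary means, with total error $o(1)$.

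Moreover, $n$ times the stationary mean of $\psi(U_0,W_0)$ tends to $\int\psi\dd\mu_\gamma$. Indeed, start the chain from $\pi_\gamma$ at time $-q$ and substitute $S_0=\vartheta+hu$. The factor that generates $X_{-d}$ is bounded and converges. The other factors form a probability density in the remaining variables, which converges pointwise and hence in $L^1$. So the characteristic function tends to $\exp\int\psi\dd\mu_\gamma$, and the finite-dimensional distributions of $Z_n^\circ$ converge to those of $Z$.

The likelihoods at $u_1$ and $u_2$ agree unless some $U_j$ lies between these points. Hence \eqref{rare} gives $\Ex_\gamma|Z_n^\circ(u_2)-Z_n^\circ(u_1)|\le C|u_2-u_1|$. Approximation by Riemann sums now yields joint convergence of the integrals in \eqref{Y0} over bounded intervals. A Riemann sum of mesh about $e^{-\epsilon|k|}$, with small $\epsilon$, and \eqref{hel} give
$$
\Ex_\gamma\Big(\int_k^{k+1}Z_n^\circ(u)\dd u\Big)^{1/4}\le Ce^{-c|k|},
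$$
which controls the tails. Thus $Y$ converges in law to the ratio in \eqref{Y0} formed with $Z$. That ratio is at most $y_0$ exactly when $T\le x$, and equals $y_0$ exactly when $T=x$. The lemma follows. \hfill$\Box$

\medskip
We can now finish the proof of Theorem \ref{T1}. Put $p_n(x)=\Pb_\gamma(T_n\le x)$. The hypothesis of Lemma \ref{L5} holds for every $m$, uniformly in $x$ and $\gamma\in\mathbb K$. For $|x|\le\Lambda$ it is given by Lemmas \ref{L2}--\ref{L4}. For $|x|>\Lambda$ it holds with the constant $\1_{\{x>0\}}$, by \eqref{loc}. The coefficients of an asymptotic expansion are unique. Using one extra order, we obtain bounded functions $F_0,F_1,\ldots$ such that
$$
R_{m,n}(x)=p_n(x)-\sum_{k=0}^mF_k(\gamma,x)n^{-k}=O(n^{-m-1})
$$
uniformly, for every $m$. As a uniform limit of distribution functions, $F_0$ is right-continuous. By Lemma \ref{L6} it is the distribution function of $T$.

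Put $\bar F_0=F_0-\1_{\{x>0\}}$, and $\bar F_k=F_k$ for $k\ge1$. If $|x|\ge K_0\ln n$, then \eqref{tail} gives
$$
|\bar F_k(\gamma,x)|\le n^k\Big(Ce^{-c|x|}+\sum_{i<k}|\bar F_i(\gamma,x)|\Big)+\frac Cn .
$$
Take $n=\lfloor e^{\epsilon_k|x|}\rfloor$ with $\epsilon_k$ small. Induction on $k$ shows that $|\bar F_k|\le C_ke^{-c_k|x|}$. Consequently, for large $K_1$ and $|x|>K_1\ln n$,
$$
|R_{m,n}(x)|\le Ce^{-c|x|}\le Cn^{-m-1}e^{-c|x|/2}.
$$
For $|x|\le K_1\ln n$ we have $1/n\le e^{-|x|/K_1}$, and so
$$
|R_{m,n}(x)|\le n^{-m-1}|F_{m+1}(\gamma,x)|+Cn^{-m-2}\le Cn^{-m-1}e^{-c|x|}.
$$
Finitely many small $n$ are absorbed in $C$, since $|T_n|\le n(\beta-\alpha)$. This proves \eqref{main}. \hfill$\Box$

\section{Coverage and risk}

When $\nu=0$, Theorem \ref{T1} shows that tests based on $\tilde\vartheta_n$ and the quantiles of $\tilde u$, as tabulated in \cite{CK}, have their limiting level up to $O(1/n)$. When $\eta$ is unknown, the same accuracy is obtained from the posterior itself. Put $R(\gamma)=\Ex_\gamma\tilde u^2$. It is positive, since $\int_0^\infty uZ$ and $\int_{-\infty}^0uZ$ are independent and not constant.

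\begin{theorem}\label{T2}
Assume {\rm (A1)--(A3)}. The following hold in the interior of $\Gamma$, with locally uniform remainders.
\begin{enumerate}
\item[(i)] $\Pb_\gamma(\vartheta\le\tilde\vartheta_{n,\kappa})=\kappa+O(1/n)$.
\item[(ii)] There is a continuous function $R_1$, the same for all priors satisfying {\rm (A1)}, such that
$$
n^2\Ex_\gamma(\tilde\vartheta_n-\vartheta)^2=R(\gamma)+\frac{R_1(\gamma)}n+O(n^{-2}).
$$
For any estimators $\bar\vartheta_n$,
\begin{equation}\label{lb}
\lim_{\delta\to0}\liminf_{n\to\infty}\sup_{|\gamma-\gamma_0|<\delta}n\big[n^2\Ex_\gamma(\bar\vartheta_n-\vartheta)^2-R(\gamma)\big]\ge R_1(\gamma_0),
\end{equation}
with equality for $\tilde\vartheta_n$.
\item[(iii)] If $\nu=0$, then $R$ is continuously differentiable and
$$
\Ex_\vartheta\tilde\vartheta_n-\vartheta=\frac{(pR)'(\vartheta)}{p(\vartheta)\,n^2}+O(n^{-3}).
$$
Wherever $(pR)'(\vartheta)\ne0$, the Kolmogorov distance between the laws of $n(\tilde\vartheta_n-\vartheta)$ and $\tilde u$ is of exact order $1/n$.
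\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} We obtain frequentist coefficients from Bayesian identities, in the spirit of Bickel and Ghosh \cite{BG}. Let $\mathbb E$ denote expectation when $\gamma$ is drawn from $p$, and let $\psi$ be smooth with compact support in the interior of $\Gamma$. For fixed $n$, the law $\Pb_\gamma$ is continuous in total variation. So the moments of $T_n$ are continuous in $\gamma$. The coefficients of their expansions are successive locally uniform limits, and are continuous too.

(i) Letting $x\uparrow0$ in \eqref{main}, we see that the coverage is $\kappa_0(\gamma)+O(1/n)$ for some $\kappa_0$. By Lemma \ref{L2} with $x=0$, the function $1-\kappa_0$ is a locally uniform limit of the continuous functions $\Ex_\gamma g(\Pi_n\{\vartheta'>\vartheta\})$. By the definition of the quantile and Lemma \ref{L1},
$$
\mathbb E\,\psi(\gamma)\big(\1_{\{\vartheta\le\tilde\vartheta_{n,\kappa}\}}-\kappa\big)=\mathbb E\Big(\psi(\gamma)-\int\psi\dd\Pi_n\Big)\big(\1_{\{\vartheta\le\tilde\vartheta_{n,\kappa}\}}-\kappa\big)\longrightarrow0 .
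$$
Thus $\int p\psi(\kappa_0-\kappa)=0$ for every $\psi$, and $\kappa_0=\kappa$ by continuity.

(ii) The expansion is \eqref{mom}. For the lower bound take $\psi=\chi^2$ with $\chi$ smooth, as in Levit's second-order theory for regular models \cite{Le}. Let $\mathcal K_n$ be the posterior covariance of $\vartheta'$ and $\psi(\gamma')$, and put $a=|\chi(\gamma)|+n^{-1/2}$. We claim that, uniformly in $\gamma\in\Gamma$,
\begin{equation}\label{cov}
\mathcal K_n=O^*(a/n^2).
\end{equation}
By Lemma \ref{L1} we may condition the posterior on $\mathbb B$, where $\nabla\psi=O^*(a)$. By \eqref{prod}, the conditioned posterior is within $O^*(n^{-1/2})$ of a product measure on $\mathbb B$ in total variation. Under that measure $\vartheta'$ and $\psi(\vartheta,\eta')$ are independent, while $\vartheta'-\vartheta=O^*(1/n)$ and $\psi(\gamma')-\psi(\vartheta,\eta')=O^*(a/n)$. Its covariance is therefore $O^*(a/n^2)$. The change of measure costs at most a constant times the distance times the oscillations of $\vartheta'$ and $\psi$, which is $O^*(n^{-1/2}\cdot n^{-1}\cdot an^{-1/2})$. This proves \eqref{cov}.

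Project $\bar\vartheta_n$ onto $[\alpha,\beta]$, and then onto the interval of radius $n^{-1}\ln^2n$ around $\tilde\vartheta_n$. By \eqref{tail}, this increases the risk by at most $o(n^{-3})$. So we may assume that $e_n=\bar\vartheta_n-\tilde\vartheta_n$ is $O^*(1/n)$. Conditioning on the data gives
$$
\mathbb E\,\psi(\gamma)\big[(\bar\vartheta_n-\vartheta)^2-(\tilde\vartheta_n-\vartheta)^2\big]=\mathbb E\big[\psi(\gamma)e_n^2-2e_n\mathcal K_n\big].
$$
By \eqref{cov}, $2|e_n\mathcal K_n|\le\chi^2(\gamma)e_n^2+O^*(n^{-7/2})$. Hence
$$
\liminf_{n\to\infty}\int p\psi\;n\big[n^2\Ex_\gamma(\bar\vartheta_n-\vartheta)^2-R(\gamma)\big]\dd\gamma\ge\int p\psi R_1\dd\gamma .
$$
Concentrating $\chi$ near $\gamma_0$ gives \eqref{lb}. If $\bar\vartheta_n$ is the posterior mean for another prior, the last inequality shows that its second-order term is at least $R_1$. Exchanging the priors shows that the two terms are equal.

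(iii) Write $\Ex_\vartheta T_n=B_0+B_1/n+O(n^{-2})$. We have $\mathbb E(\tilde\vartheta_n-\vartheta)\psi(\tilde\vartheta_n)=0$. Expand $\psi$ around $\vartheta$, and bound the third moment by \eqref{tail}. This yields
$$
\frac1n\int p\psi B_0+\frac1{n^2}\int\big(p\psi B_1+p\psi'R\big)=O^*(n^{-3}).
$$
So $B_0=0$, and $(pR)'=pB_1$ in the sense of distributions. As $R$ and $B_1$ are continuous, this also holds in the ordinary sense. Since $B_1=-\int F_1\dd x$, the function $F_1(\vartheta,\cdot)$ is not zero when $(pR)'(\vartheta)\ne0$. By \eqref{main} with $m=1$, the Kolmogorov distance multiplied by $n$ then tends to $\sup_x|F_1(\vartheta,x)|>0$. \hfill$\Box$

\section{Two-sided and one-sided thresholds}

Suppose that in regime $i$
\begin{equation}\label{lin}
X_{j+1}=\rho_{i0}+\sum_{l=1}^q\rho_{il}X_{j+1-l}+\sigma_i\varepsilon_{j+1},
\end{equation}
where the vector of all $\rho_{il}$ and $\sigma_i>0$ is an injective affine function of $\eta$. Thus each of them may be known, unknown, or common to the two regimes. The $\varepsilon_j$ are i.i.d. and independent of $\X_0$, with a bounded positive smooth density $f_\varepsilon$. Assume that the derivatives of $\ln f_\varepsilon$ and $\ln f_0$ grow at most polynomially, and that $\Ex e^{|\varepsilon_1|^a}+\Ex e^{|\X_0|^a}<\infty$ for some $a>0$. Let $p$ and $f_0$ be positive and smooth, and let $f_0$ have bounded successive conditional densities. Gaussian and logistic laws and finite Gaussian mixtures are examples.

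\begin{proposition}
Conditions {\rm (A1)--(A3)} hold for \eqref{lin} if, for every $\gamma\in\Gamma$,
\begin{enumerate}
\item[(a)] $\max_i\sum_{l\ge1}|\rho_{il}|<1$, or else $q=1$, $s=|\cdot|$ and $|\rho_{21}|<1$;
\item[(b)] $\sigma_1\ne\sigma_2$, or the two regression functions are not identical on the set $\{s(x_{-d})=\vartheta\}$.
\end{enumerate}
\end{proposition}

\noindent{\bf Proof.} Put $\|\x\|=\max_{0\le l<q}r^l|x_{-l}|$. By (a), for $r<1$ close to $1$,
$$
\|\X_{j+1}\|\le r\|\X_j\|+C(1+|\varepsilon_{j+1}|).
$$
Take $V(\x)=\exp\|\x\|^{a'}$ with $0<a'<\min(a,1)$. The conditional mean of $V(\X_{j+1})$ is at most $CV(\X_j)^{r^{a'}}\le V(\X_j)/2+b_0$, which is (A2). Hence $\Ex_\gamma V(\X_j)$ is bounded. Since $M_m$ and $M_m^0$ grow at most polynomially, (A1) follows.

The location--scale family of $f_\varepsilon$ is identifiable, and the functions $f_\varepsilon'$ and $(yf_\varepsilon)'$ are linearly independent. By compactness and Fatou's lemma, on any cube $D_{\gamma,\gamma'}(\x)$ is at least $c$ times the squared distance between the two pairs of conditional location and scale. Take a large cube centered at $0$. Its parts where $s(x_{-d})<\alpha$ and $s(x_{-d})>\beta$ give $\int_{\mathcal C}D_{\gamma,\gamma'}\ge c|\eta-\eta'|^2$. By (b) and compactness, its part where $s(x_{-d})$ lies between $\vartheta$ and $\vartheta'$ gives $\int_{\mathcal C}D_{\gamma,\gamma'}\ge c|\vartheta-\vartheta'|-C|\eta-\eta'|^2$. A convex combination of the two bounds is (A3). \hfill$\Box$

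\medskip
In particular, Theorems \ref{T1} and \ref{T2} apply to \eqref{ck} whenever $\rho_1\ne\rho_2$, $|\rho_2|<1$ and $\alpha>0$, with $\rho_1,\rho_2,\sigma$ known or unknown. They apply to its one-sided version when $\rho_1\ne\rho_2$, $|\rho_1|,|\rho_2|<1$ and $0\notin[\alpha,\beta]$. If $\nu=0$, Student and Cauchy noise are also allowed. The functions $M_m$ are then bounded, and one takes $V(\x)=1+\|\x\|^{a'}$ with small $a'$.

\section{Discussion}

An unknown $\eta$ can perturb $T_n$ by a random amount of order $n^{-1/2}$. The symmetry in Lemma \ref{L3} shows that such perturbations enter the distribution of $T_n$ only through integer powers of $1/n$. This is why one-sided credible bounds for the threshold are accurate to order $1/n$ for every smooth positive prior. In regular models such accuracy requires a specially chosen prior.

The prior does not affect the first two terms of the quadratic risk, but it does affect the bias. By Theorem \ref{T2}(iii), when $\nu=0$ the leading bias vanishes identically only if $p\propto1/R$. This is the analogue of Hartigan's asymptotically unbiased prior \cite{Ha}. At a given $\vartheta$, the rate $1/n$ is exact for all values of $p'(\vartheta)/p(\vartheta)$ with at most one exception.

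The first-order theorems of \cite{CK,ChK} need less smoothness than we assume. They allow merely continuous priors, and \cite{ChK} covers Laplace noise. Our proof constructs the functions $F_k$, $k\ge1$, as limits and does not give them in closed form. It also does not cover the maximum likelihood estimator, because Lemma \ref{L2} relies on the dependence of the posterior on the lengths of the intervals between the jumps.

\begin{thebibliography}{99}

\bibitem{BG} Bickel, P. J. and Ghosh, J. K. (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. {\it Ann. Statist.} {\bf 18}, 1070--1090.

\bibitem{Bi} Bismut, J.-M. (1983). Calcul des variations stochastique et processus de sauts. {\it Z. Wahrsch. Verw. Gebiete} {\bf 63}, 147--235.

\bibitem{Bl} B{\l}aszczyszyn, B. (1995). Factorial moment expansion for stochastic systems. {\it Stochastic Process. Appl.} {\bf 56}, 321--335.

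\bibitem{BM} Borisov, I. S. and Mironov, D. V. (2003). Convergence rate of the distributions of normalized maximum likelihood estimators for irregular parametric families. {\it Siberian Math. J.} {\bf 44}, 411--427.

\bibitem{Ca} Campanato, S. (1964). Propriet\`a di una famiglia di spazi funzionali. {\it Ann. Scuola Norm. Sup. Pisa} {\bf 18}, 137--160.

\bibitem{CP} Carlen, E. and Pardoux, E. (1990). Differential calculus and integration by parts on Poisson space. In {\it Stochastics, Algebra and Analysis in Classical and Quantum Dynamics}, Kluwer, 63--73.

\bibitem{Ch} Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. {\it Ann. Statist.} {\bf 21}, 520--533.

\bibitem{CK2} Chan, N. H. and Kutoyants, Yu. A. (2010). Recent developments of threshold estimation for nonlinear time series. {\it J. Japan Statist. Soc.} {\bf 40}, 277--303.

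\bibitem{CK} Chan, N. H. and Kutoyants, Yu. A. (2012). On parameter estimation of threshold autoregressive models. {\it Stat. Inference Stoch. Process.} {\bf 15}, 81--104. arXiv:1003.3800.

\bibitem{ChKl} Chigansky, P. and Klebaner, F. C. (2011). Compound Poisson approximation for triangular arrays with application to threshold estimation. arXiv:1110.5381.

\bibitem{ChK2} Chigansky, P. and Kutoyants, Yu. A. (2011). Estimation in threshold autoregressive models with correlated innovations. arXiv:1108.1536.

\bibitem{ChK} Chigansky, P. and Kutoyants, Yu. A. (2012). On nonlinear TAR processes and threshold estimation. {\it Math. Methods Statist.} {\bf 21}, 142--152.

\bibitem{Do} Doukhan, P. (1994). {\it Mixing: Properties and Examples}. Springer.

\bibitem{Gh} Ghosal, S. (1999). Probability matching priors for non-regular cases. {\it Biometrika} {\bf 86}, 956--964.

\bibitem{GHH} Gr{\o}nneberg, S., Hermansen, G. and Hjort, N. L. (2026). Estimation, inference and model selection for jump regression models. arXiv:2602.21663.

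\bibitem{Gu} Gusev, S. I. (1976). Asymptotic expansions associated with some statistical estimates in the smooth case. II. {\it Teor. Veroyatnost. i Primenen.} {\bf 21}, 16--33.

\bibitem{HM} Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In {\it Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 109--117.

\bibitem{Ha} Hartigan, J. A. (1965). The asymptotically unbiased prior distribution. {\it Ann. Math. Statist.} {\bf 36}, 1137--1152.

\bibitem{IK} Ibragimov, I. A. and Khasminskii, R. Z. (1981). {\it Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem{Le} Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. {\it Theory Probab. Appl.} {\bf 25}, 552--568.

\bibitem{Mo} Mosyagin, V. E. (1996). Estimation of the convergence rate for the distributions of normalized maximum likelihood estimators in the case of a discontinuous density. {\it Siberian Math. J.} {\bf 37}, 788--796.

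\bibitem{To} Tong, H. (1990). {\it Non-linear Time Series: A Dynamical System Approach}. Oxford University Press.

\bibitem{Yu} Yu, P. (2012). Likelihood estimation and inference in threshold regression. {\it J. Econometrics} {\bf 167}, 274--294.

\bibitem{Yu2} Yu, P. (2015). Adaptive estimation of the threshold point in threshold regression. {\it J. Econometrics} {\bf 189}, 83--100.

\end{thebibliography}
\end{document}
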